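# APPROXIMATING THE MINIMUM COST OF MANY ALTERNATIVES WITHOUT FINDING A MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax order of the error in estimating the minimum cost of $\nu$ systems from $n$ adaptively allocated simulation runs. The systems are drawn independently from a population with bounded costs and variances, and the algorithm sees only their outputs. Near its lower endpoint, the cost distribution has a power expansion with known leading exponent $\beta$ and known relative remainder order $\rho$. For $\beta>2$ the error has order $n^{-1/2}$ while $\nu$ is a small multiple of $n$, and order $n^{-1/\beta}$ when $\nu$ is a large multiple of $n$. It then *decreases* with $\nu$, to order $n^{-(1+\rho)/(\beta+2\rho)}$. This limiting rate is optimal even without noise, and is polynomially faster than the rate at which a good system can be found. For $\beta=2$ the limiting rate is $\sqrt{\log\log n/n}$. For each real-analytic cost function on a cube, with an unlimited supply of random systems, every polynomial rate slower than $n^{-1/2}$ is attainable.

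## 1 INTRODUCTION

Suppose that the costs of $\nu$ stochastic systems can be learned only by simulation, and that $n$ runs are available for estimating the smallest cost. For fixed $\nu$, Zheng and Calvin (2019) give an adaptive algorithm and an enclosing interval of width of order $\sqrt{\log(n\nu)/n}$. They deliberately aim at the minimum value instead of the minimizer. Their stated motivation is the limit $\nu\to\infty$, which they study by taking the costs to be values of a smooth function. This raises two questions. How does the best possible error depend on $\nu$? Is the value easier to approximate than the minimizer?

We use the following model. The systems, $\nu\in\{1,2,\ldots,\infty\}$ in number, are drawn independently from a population. Given the systems, all outputs are independent, and those of system $i$ are identically distributed with mean $\mu_i$ and variance at most 1. The output laws are otherwise unknown and may differ between systems. An algorithm, possibly randomized, uses past outputs to choose the system to run next. It has no other information about individual systems. After at most $n$ runs it returns an estimate $\hat\mu$ of
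$$\mu_{\min}=\inf_{i\le\nu}\mu_i .$$

Let $F$ be the distribution function of $\mu_i$ and let $\mu_*$ be its lower endpoint. We call $X_i=\mu_i-\mu_*$ the *gap* of system $i$. For $\beta,\rho>0$ and $B\ge2$, let $\mathscr P(\beta,\rho,B)$ consist of the populations with $|\mu_i|\le B$ and
$$\Big|F(\mu_*+t)-\sum_{0\le k<\rho}a_kt^{\beta+k}\Big|\le Bt^{\beta+\rho},\qquad 0\le t\le 1/B, \tag{1}$$
for some coefficients with $a_0\ge1/B$ and $|a_k|\le B$. The sum is over integers $k$. Section 6 shows that a $C^s$ cost function of $d$ variables, with $s>2$ and nondegenerate interior minimizers, gives $\beta=d/2$ and $\rho=s/2-1$.

Fix $\delta\in(0,1/2)$. Let $e(n,\nu)$ be the infimum of the half-widths $\varepsilon$ for which some algorithm satisfies
$$P(|\hat\mu-\mu_{\min}|>\varepsilon)\le\delta$$
for every population in $\mathscr P(\beta,\rho,B)$. The probability includes the draw of the systems, and the algorithm may depend on $\beta,\rho,B,\delta$. Define $\nu_n$ and $r_n$ as follows.

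| | $\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| $\nu_n$ | $n^{\beta/2}$ | $n/(\log n\,\log\log n)$ | $n$ |
| $r_n$ | $n^{-1/2}$ | $\sqrt{\log\log n/n}$ | $n^{-(1+\rho)/(\beta+2\rho)}$ |

Theorem 1 states that $e(n,\nu)$ has order $n^{-1/2}$ when $\nu\le c\nu_n$, and order $\nu^{-1/\beta}+r_n$ when $\nu\ge C\nu_n$. Theorem 2 shows that for $\beta\ge2$ and $\nu=\infty$, the best system that can be found has a gap of order $\nu_n^{-1/\beta}$, which is larger than $r_n$ by an unbounded factor.

In Sections 3–5, the letters $c$ and $C$ denote positive constants that depend only on $\beta,\rho,B,\delta$ and may change between occurrences. The same holds for the constants in $O(\cdot)$ and $\asymp$. We take $n$ sufficiently large in terms of these four parameters.

## 2 BACKGROUND

The closest work is on bandits with infinitely many arms, under the first-order condition $F(\mu_*+t)\asymp t^\beta$. Carpentier and Valko (2015) showed that the attainable gap of a selected system is $\max(n^{-1/2},n^{-1/\beta})$, up to logarithmic factors when $\beta\ge2$. Wang et al. (2022) studied estimation of the endpoint itself. Up to logarithmic factors, they found the same rate for adaptive sampling and the rate $n^{-1/(\beta+2)}$ for nonadaptive sampling. Under that condition, then, value and minimizer are about equally hard. Condition (1) is stronger, and we show that it separates the two problems when $\beta\ge2$. The case $\beta<2$ is essentially known and is included for completeness.

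With exact observations, endpoint estimation is classical. It was applied to function minimization by de Haan (1981); see also Zhigljavsky and Žilinskas (2008). Hall (1982) showed that a second-order condition allows one to improve on the sample extreme, and the exponent in $r_n$ for $\beta>2$ goes back to that theory. For a translation family with $\beta=2$, the noiseless rate is $(n\log n)^{-1/2}$ (Woodroofe 1972). With one normally perturbed observation per system, the known rates are logarithmic (Goldenshluger and Tsybakov 2004). We show that for $\beta>2$ adaptive replication recovers the noiseless rate, with no logarithmic loss and no knowledge of the noise beyond a variance bound.

An optimal value can also be easier to estimate than an optimal action in high-dimensional linear models (Kong, Valiant, and Brunskill 2020; Maiti, Xu, and Jamieson 2026). Those results use feature vectors, which are absent here.

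Several tools are borrowed. Girard, Guillou, and Stupfler (2012) estimated endpoints from high-order moments of exact observations. Our first phase is a form of median elimination (Even-Dar, Mannor, and Mansour 2006). The second combines Russian roulette (Hammersley and Handscomb 1964) with the Poisson product estimator (Wagner 1987; Beskos et al. 2006). The lower bounds use mixtures of likelihood ratios, as in Robbins and Siegmund (1970). The factor $\log\log n$ has the same source as the gap entropy of Chen and Li (2016), whose conjecture was settled by Aronow, Kallus, and Lopatto (2026) and Yao, Zhao, and Zhou (2026). We do not use those theorems.

## 3 THE ALGORITHM

The idea is to estimate the Laplace transform $L(\lambda)=Ee^{-\lambda\mu_i}$ at several large values of $\lambda$ and extrapolate. Only systems with small gaps contribute appreciably. We therefore abandon poor systems early, in a way that introduces no bias.

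From (1) and the monotonicity of $F$,
$$ct^\beta\le P(X_i\le t)\le Ct^\beta,\qquad 0\le t\le 2B. \tag{2}$$
The bound (1) extends to all $t\ge0$ with a larger constant. Hence, for $\lambda\ge1$,
$$G(\lambda):=Ee^{-\lambda X_i}=\lambda\int_0^\infty e^{-\lambda t}F(\mu_*+t)\,dt=\sum_{0\le k<\rho}\frac{a_k\Gamma(\beta+k+1)}{\lambda^{\beta+k}}+O(\lambda^{-\beta-\rho}),$$
and $G(\lambda)\asymp\lambda^{-\beta}$ by (2). Taking logarithms gives, for some coefficients $b_k$,
$$-\log L(\lambda)=\lambda\mu_*+\beta\log\lambda+\sum_{0\le k<\rho}b_k\lambda^{-k}+O(\lambda^{-\rho}).$$
Define
$$p(y)=\sum_{l=0}^qp_ly^l=(y-1)^2\prod_{1\le k<\rho}\frac{y-2^{-k}}{2-2^{-k}}.$$
Then $p(2)=1$, $p(1)=p'(1)=0$, and $p(2^{-k})=0$ for $1\le k<\rho$. Therefore
$$-\frac1\lambda\sum_{l=0}^qp_l\log L(2^l\lambda)=\mu_*+O(\lambda^{-1-\rho}). \tag{3}$$

We need two elementary estimators for a system with cost $\mu$ and outputs $Y_1,Y_2,\ldots$. For $t\le1$ and $\eta\le1/2$, a *$(t,\eta)$-estimate* is the median of $2\lceil4\log(1/\eta)\rceil+1$ batch means, each of $\lceil4/t^2\rceil$ fresh runs. By the inequalities of Chebyshev and Hoeffding, its error exceeds $t$ with probability at most $\eta$. It uses $O(t^{-2}\log(1/\eta))$ runs.

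For the second estimator, draw a Poisson variable $Q$ with mean $\lambda^2$, make $Q$ fresh runs, and set
$$W(\lambda)=\prod_{k=1}^Q(1-Y_k/\lambda).$$
The Poisson generating function gives, conditionally on the system,
$$EW(\lambda)=e^{-\lambda\mu},\qquad EW(\lambda)^2=e^{-2\lambda\mu+EY_1^2}\le Ce^{-2\lambda\mu}. \tag{4}$$

**Elimination.** Given $N$ systems and a constant $A\ge2$, put $H=\lceil\beta^{-1}\log_2N\rceil$ and
$$N_j=\lceil AN2^{-j\beta}\rceil,\qquad \eta_j=A^{-1}\min(j,H+1-j)^{-2}.$$
In round $j=1,\ldots,H$, compute a $(2^{-j},\eta_j)$-estimate for each remaining system. Retain the $N_j$ systems with the lowest estimates, or all of them if there are fewer. At most $\lceil A\rceil$ systems remain at the end. Run each $\lfloor n/(4\lceil A\rceil)\rfloor$ more times, and return the lowest sample mean $z$ together with its system.

**Lemma 1** There are constants $A$ and $c_0$ such that, for $1\le N\le c_0\nu_n$, elimination uses at most $n/2$ runs. With probability at least $1-\delta/4$, the least of the $N$ costs is at most $\mu_*+CN^{-1/\beta}$, and both $z$ and the cost of the returned system are within $Cn^{-1/2}$ of that least cost.

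*Proof.* An empirical distribution function exceeds $y$ times the true one at some point with probability at most $1/y$ (Daniels 1945). Together with (2), this shows that with probability at least $1-\delta/8$,
$$\min_{i\le N}X_i\le CN^{-1/\beta},\qquad \#\{i\le N:X_i\le t\}\le CNt^\beta\quad\text{for all }t\ge0.$$
Condition on systems with these properties, and fix a best one. For $j\le H$ we have $2^{-j}\ge N^{-1/\beta}/2$. Thus at most $CN2^{-j\beta}$ systems are within $2^{1-j}$ of the best. This number is at most $N_j/2$ if $A$ is large.

If the best system is dropped in round $j$, then either its estimate has error above $2^{-j}$, or at least $N_j/2$ other estimates do. By Markov's inequality this has probability at most $\eta_j(1+2N_{j-1}/N_j)\le C\eta_j$, with $C$ independent of $A$. For large $A$ these probabilities sum to at most $\delta/16$. By Chebyshev's inequality, all final sample means have error at most $Cn^{-1/2}$, except with probability $\delta/16$. This proves the accuracy claims.

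The rounds use at most
$$CN\sum_{j=1}^H2^{(2-\beta)j}\log\big(1+\min(j,H+1-j)\big)$$
runs. This is $O(N^{2/\beta})$ for $\beta<2$, $O(N\log n\log\log n)$ for $\beta=2$, and $O(N)$ for $\beta>2$. It is at most $n/4$ when $c_0$ is small. ∎

**Screening.** Given a level $z$ and an integer $J$, we screen one system as follows. Set $w_0=1$, and for $j=1,\ldots,J$ perform these steps.

1. Compute a $(2^{-j},1/(16j^2))$-estimate of the cost.
2. If the estimate is at most $z+3\cdot2^{-j}$, set $w_j=w_{j-1}$. Otherwise set $w_j=16w_{j-1}$ with probability $1/16$, and $w_j=0$ with probability $15/16$.
3. If $w_j=0$, set $Z_j=\cdots=Z_J=0$ and stop. Otherwise set $Z_j=w_jW(2^j)$.

**Lemma 2** Fix $z$ with $|z-\mu_*|\le2^{-J}$, and screen a random system. Put $U_j=Z_j/L(2^j)$. Then
$$EU_j=1,\qquad E|U_iU_j|\le C2^{i\beta}\quad(1\le i\le j\le J). \tag{5}$$
The expected number of runs is $O(1)$ if $\beta>2$, and $O(J\log(J+1))$ if $\beta=2$.

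*Proof.* Condition first on the system, with cost $\mu$ and gap $x$. We may write $w_j=\xi_1\cdots\xi_j$, where the factors $\xi_l\in\{0,1,16\}$ are independent and have mean 1. They are also independent of the Poisson products. By (4), $EZ_j=e^{-2^j\mu}$.

Always $E\xi_l^2\le16$. If $x\le2^{-l}$, an accurate estimate passes the test in step 2, so $E\xi_l^2\le1+l^{-2}$. If $x>5\cdot2^{-l}$, an accurate estimate fails the test, so $P(\xi_l\ne0)\le1/8$. Multiplying these bounds and using $x\le2B$, we get
$$Ew_j^2\le C(1+2^jx)^4,\qquad P(w_j\ne0)\le C(1+2^jx)^{-3}.$$

Now average over the system. This gives $EU_j=1$. By (4) and the conditional Cauchy–Schwarz inequality, for $i\le j$,
$$E|U_iU_j|\le\frac{C\,E[(1+2^jX)^4e^{-2^jX}]}{G(2^i)G(2^j)}\le\frac{C\,G(2^{j-1})}{G(2^i)G(2^j)}\le C2^{i\beta}.$$

Put $\beta'=\min(\beta,5/2)$. By (2) and integration by parts, $E(1+\lambda X)^{-3}\le C\lambda^{-\beta'}$. Round $j$ takes place only if $w_{j-1}\ne0$, and then uses $O(4^j\log(j+1))$ runs on average. The expected total is therefore at most $C\sum_{j\le J}2^{(2-\beta')j}\log(j+1)$. ∎

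**The complete algorithm.** For $\beta>2$, let $\mathcal J$ consist of the single integer $\lceil(\log_2n)/(\beta+2\rho)\rceil$. For $\beta=2$, let
$$\mathcal J=\{j:\ n^{1/(2+2\rho)}\le2^j\le n^{1/(2+\rho)}\}.$$
In these two cases put $J=q+\max\mathcal J$. In all cases put $N=\lfloor c_1\nu_n\rfloor$, for a small constant $c_1\le\min(c_0,1/2)$.

1. Apply elimination to $N$ systems, obtaining $z$. If $\beta<2$, return $z$.
2. Screen $N$ new systems, and let $\hat L_j$ be the average of their values $Z_j$.
3. Return
$$\hat\mu=-\frac1{|\mathcal J|}\sum_{j\in\mathcal J}2^{-j}\sum_{l=0}^qp_l\log\hat L_{j+l}.$$

If step 2 would exceed $n/2$ runs, or if some $\hat L_j\le0$, the algorithm stops and returns $z$.

**Lemma 3** For suitable $c_1$, the algorithm uses at most $n$ runs and at most $\nu_n$ systems, and $P(|\hat\mu-\mu_*|>Cr_n)\le3\delta/4$.

*Proof.* By Lemma 1, $|z-\mu_*|\le C\nu_n^{-1/\beta}$ except with probability $\delta/4$. This settles the case $\beta<2$.

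Let $\beta\ge2$, and condition on such a $z$. Since $2^{J\beta}/N\to0$, Lemma 2 applies. By Markov's inequality, step 2 exceeds its budget with probability at most $\delta/4$ if $c_1$ is small. It remains to analyze step 2 without the budget limit.

Put $\Delta_j=\hat L_j/L(2^j)-1$. By (5),
$$E\Delta_j=0,\qquad |E\Delta_i\Delta_j|\le C2^{i\beta}/N\quad(i\le j). \tag{6}$$
In particular, $\max_{j\le J}|\Delta_j|\le1/2$ except with probability $O(2^{J\beta}/N)=o(1)$. On that event, $\log(1+\Delta_j)=\Delta_j+O(\Delta_j^2)$ for all $j$.

If $\mathcal J=\{j\}$, then (3), (6) and Chebyshev's inequality give, except with probability $\delta/4$,
$$|\hat\mu-\mu_*|\le C\big(2^{-j(1+\rho)}+2^{j(\beta/2-1)}N^{-1/2}\big). \tag{7}$$
For $\beta>2$ both terms are $O(r_n)$.

For $\beta=2$, the error from (3) is $O(n^{-1/2})$. The terms quadratic in the $\Delta_j$ contribute an expected absolute value of $O(2^J/N)=o(n^{-1/2})$. Since $|\mathcal J|\asymp J\asymp\log n$, the linear terms have variance at most
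$$\frac{C}{|\mathcal J|^2}\sum_{1\le i\le j\le J}2^{-i-j}\,\frac{4^i}{N}\le\frac{C}{N\log n}\le\frac{C\log\log n}{n}.$$
The inequalities of Markov and Chebyshev complete the proof. ∎

## 4 MAIN RESULT

**Theorem 1** Let $\beta,\rho>0$, $B\ge2$ and $0<\delta<1/2$. There are constants $c,C$ such that, for all sufficiently large $n$ and uniformly in $\nu$,
$$e(n,\nu)\asymp\begin{cases}n^{-1/2},&1\le\nu\le c\nu_n,\\[2pt] \nu^{-1/\beta}+r_n,&C\nu_n\le\nu\le\infty.\end{cases}$$
The lower bounds hold even if the outputs are known to be normal with variance 1. For $\beta>2$ and $\nu=\infty$, the lower bound holds even if each run reveals the exact cost.

Thus for $\beta\ge2$ the problem is hardest when $\nu$ has order $\nu_n$. With fewer systems, all of them can be examined. With many more, the minimum is close to the endpoint, which can be estimated by extrapolation.

The next theorem makes two comparisons at $\nu=\infty$. Let $e_{\rm sel}(n)$ be the infimum of those $\varepsilon$ for which some algorithm names a system with gap at most $\varepsilon$, with probability at least $1-\delta$ throughout $\mathscr P(\beta,\rho,B)$. Define $e_{\rm non}(n)$ as $e(n,\infty)$, but for algorithms that choose all run lengths, possibly at random, before seeing any output.

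**Theorem 2** Under the assumptions of Theorem 1,
$$e_{\rm non}(n)\asymp n^{-(1+\rho)/(\beta+2+2\rho)}.$$
If $\beta\ge2$, then also $e_{\rm sel}(n)\asymp\nu_n^{-1/\beta}$.

The value can therefore be approximated better than the minimizer by a factor of order $\sqrt{\log n}$ when $\beta=2$, and by a power of $n$ when $\beta>2$.

*Proof of the upper bounds.* If $\nu\le c_0\nu_n$, apply Lemma 1 with $N=\nu$. If $\nu\ge\nu_n$, apply Lemma 3, and note that by (2), $0\le\mu_{\min}-\mu_*\le C\nu^{-1/\beta}$ except with probability $\delta/4$. The bound on $e_{\rm sel}$ follows from Lemma 1 with $N=\lfloor c_0\nu_n\rfloor$.

For $e_{\rm non}$, omit elimination and all screening tests, so that $Z_j=W(2^j)$. Then (5) holds for every $\beta>0$, by the same calculation with $w_j=1$. Take $\mathcal J=\{j\}$ with $2^j\asymp n^{1/(\beta+2+2\rho)}$, $J=j+q$, and $N=\lfloor cn4^{-j}\rfloor$. Draw the Poisson run lengths in advance. For small $c$, their sum exceeds $n$ with probability at most $\delta/4$; in that case return 0. Since $2^{J\beta}/N\to0$, (7) applies and gives the stated rate. ∎

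## 5 LOWER BOUNDS

In this section the outputs are normal with variance 1, so a population is specified by its cost density. The basic density is
$$g(x)=\beta x^{\beta-1},\qquad 0<x\le1.$$

Let $\tau_i$ be the number of runs that an algorithm gives to system $i$. Condition on the algorithm's randomness and on the entire output sequences of all other systems. Then $\tau_i$ is a bounded stopping time for the outputs of system $i$. Since $\sum_i\tau_i\le n$, inequalities for a single stopped system can be summed over $i$.

For one system, let $P_x$ be the law of its outputs when its cost is $x$, and let $P_h$ be the mixture under a cost density $h$. Write $S_m$ for the sum of the first $m$ outputs. The likelihood ratios with respect to $P_0$ are
$$\ell_m(x)=e^{xS_m-mx^2/2},\qquad \Lambda_m^h=\int\ell_m(x)h(x)\,dx.$$
A stopping time is either identically zero or always at least 1.

The first lemma applies when $\beta=2$. It shows that a rule likely to keep a very good system for a long time must spend many runs on an average system.

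**Lemma 4** Let $M$ be a sufficiently large integer, and let $h$ be a probability density with $h(x)\ge x$ on $[M^{-1/2},1/2]$. For every stopping time $\tau$ and every $0\le x\le1/M$,
$$P_x(\tau>M)\le\frac{C\,E_h\tau}{\log M\,\log\log M}.$$

*Proof.* Put $K=\lceil\log M\rceil$. We first show that
$$P_0\Big(\sum_{m\le M}\Lambda_m^h<cK\log K\Big)\le K^{-2}. \tag{8}$$
Let $a$ range over the integers $K^{5k}$, $k\ge0$, with $aK^5\le M$. There are at least $cK/\log K$ of them. For $aK^3<m\le aK^4$, put $\zeta_{a,m}=(S_{a+m}-S_a)/\sqrt m$, and define
$$V_a=\sum_{aK^3<m\le aK^4}\frac{\zeta_{a,m}\,e^{\zeta_{a,m}^2/2}}{m}\,\mathbf 1\{1\le\zeta_{a,m}\le\sqrt{\log K}\}.$$
Under $P_0$ the $V_a$ are independent, and each $\zeta_{a,m}$ is standard normal. Hence
$$E_0V_a=\frac{\log K-1}{2\sqrt{2\pi}}\sum_m\frac1m\ge c(\log K)^2,\qquad 0\le V_a\le\sqrt K(\log K)^{3/2}.$$
By the multiplicative Chernoff bound, $\sum_aV_a\ge cK\log K$ except with probability $\exp(-c\sqrt{K/\log K})$. Also, $S_a\ge-K\sqrt a$ for every $a$, except with probability $Ke^{-K^2/2}$.

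Suppose both events occur. Consider a pair $(a,m)$ with $\zeta=\zeta_{a,m}\in[1,\sqrt{\log K}]$, and let $y\sqrt m\in[\zeta,\zeta+1]$. Then $M^{-1/2}\le y\le1/(K\sqrt a)$. It follows that $h(y)\ge\zeta/\sqrt m$ and $\ell_a(y)\ge e^{-2}$, and so
$$\ell_{a+m}(y)=\ell_a(y)\exp\big(\zeta^2/2-(y\sqrt m-\zeta)^2/2\big)\ge e^{-3}e^{\zeta^2/2}.$$
Integrating over these $y$ gives $\Lambda_{a+m}^h\ge e^{-3}\zeta e^{\zeta^2/2}/m$. The indices $a+m$ are distinct and at most $M$. Thus $\sum_{m\le M}\Lambda_m^h\ge e^{-3}\sum_aV_a$, which proves (8).

We may assume $\tau\ge1$. By a change of measure and (8),
$$E_h\tau\ge\sum_{m\le M}E_0[\Lambda_m^h;\tau>m]\ge E_0\Big[\sum_{m\le M}\Lambda_m^h;\tau>M\Big]\ge cK\log K\,\big(P_0(\tau>M)-K^{-2}\big).$$
The laws of the first $M$ outputs under $P_x$ and $P_0$ are at total variation distance at most $x\sqrt M\le M^{-1/2}$. Since $E_h\tau\ge1$, the terms $K^{-2}$ and $M^{-1/2}$ are absorbed in the claimed bound. ∎

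We next move the endpoint. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. For small $t$ and $\kappa$, put
$$\varepsilon=\kappa t^{1+\rho},\qquad T(x)=x+\varepsilon\chi(x/t). \tag{9}$$
The map $T$ is increasing. From now on, $h$ is the density of $T(X)$ when $X$ has density $g$. Its lower endpoint is $\varepsilon$, and $h=g$ above $t$.

The distribution function of $h$ at $\varepsilon+u$ equals $u^\beta$ for $u\le t/2$. For $t/2<u\le1/2$ it lies between $u^\beta$ and $(u+\varepsilon)^\beta$, and so differs from $u^\beta$ by at most $C\varepsilon u^{\beta-1}\le C\kappa u^{\beta+\rho}$. Hence both $g$ and $h$ belong to $\mathscr P(\beta,\rho,B)$ when $\kappa$ is small.

Suppose $\beta\ge2$. On $[0,2\varepsilon]$ we have $h\le g$. For $y=T(x)\in[2\varepsilon,t]$ we have $h(y)/g(y)=(x/y)^{\beta-1}/T'(x)=1+O(\varepsilon/y)$. The Kullback–Leibler divergence therefore satisfies
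$$\mathrm{KL}(h,g)\le\int\frac{(h-g)^2}{g}\le C\varepsilon^2\int_\varepsilon^ty^{\beta-3}\,dy. \tag{10}$$

**Lemma 5** Let $\tau$ be a bounded stopping time, and put $I(\tau)=E_h\log(\Lambda_\tau^h/\Lambda_\tau^g)$. For every $\beta>0$ and every integer $M\ge0$,
$$I(\tau)\le\tfrac12\varepsilon^2t^\beta M+\mathrm{KL}(h,g)\sup_{0\le x\le t}P_x(\tau>M).$$

*Proof.* The function $\phi(u,v)=u\log(u/v)-u+v$ is nonnegative, convex and positively homogeneous. It is therefore subadditive, for sums and for integrals. Put
$$D_m=\phi\Big(\int_0^t\ell_mh,\ \int_0^t\ell_mg\Big).$$
Under $P_0$ this is a nonnegative submartingale. Because $h=g$ above $t$,
$$I(\tau)=E_0\,\phi(\Lambda_\tau^h,\Lambda_\tau^g)\le E_0D_\tau .$$
Subadditivity also gives
$$D_m\le\int_0^t\phi\big(\ell_m(T(x)),\ell_m(x)\big)g(x)\,dx,\qquad D_m\le\int_0^t\ell_m(x)\,\phi(h(x),g(x))\,dx.$$
We have $E_0\phi(\ell_m(y),\ell_m(x))=m(y-x)^2/2$. The first bound thus yields $E_0[D_\tau;\tau\le M]\le E_0D_M\le\varepsilon^2t^\beta M/2$. The second yields
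$$E_0[D_\tau;\tau>M]\le\int_0^tP_x(\tau>M)\,\phi(h(x),g(x))\,dx.$$
Finally, $\int_0^t\phi(h,g)=\mathrm{KL}(h,g)$. ∎

The likelihood ratio of the algorithm's whole record under $h$ and $g$ is the product over systems of $\Lambda_{\tau_i}^h/\Lambda_{\tau_i}^g$. The divergence between the two records is therefore $\sum_iE\,I(\tau_i)$. Here the expectation is over the conditioning described above, under population $h$.

*Proof of the lower bounds in Theorems 1 and 2.*

**(a) The bound $n^{-1/2}$.** Compare $g$ with its translate by $\kappa n^{-1/2}$, using the same gaps in both. Given the gaps, the two minima differ by $\kappa n^{-1/2}$, while the divergence between the records is at most $\kappa^2/2$. By Pinsker's inequality, the two probabilities of an error of at least $\kappa n^{-1/2}/2$ sum to at least $1-\kappa/2$. This exceeds $2\delta$ for small $\kappa$. Hence $e(n,\nu)\ge cn^{-1/2}$ for every $\nu$. This completes Theorem 1 for $\beta<2$, and its first case for every $\beta$.

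**(b) The bound $r_n$.** Let $\beta\ge2$. In (9) take $t=r_n^{1/(1+\rho)}$, so that $\varepsilon=\kappa r_n$. If $\beta>2$, then (10) and Lemma 5 with $M=0$ give
$$I(\tau)\le C\varepsilon^2t^{\beta-2}E_h\tau .$$
If $\beta=2$, take $M=\lfloor1/t\rfloor$. Lemma 4 applies to $h$, and $I(\tau)=0$ when $\tau\equiv0$. Thus
$$I(\tau)\le C\varepsilon^2\Big(t+\frac{\log(1/\varepsilon)}{\log M\log\log M}\Big)E_h\tau\le\frac{C\varepsilon^2}{\log\log n}\,E_h\tau$$
for large $n$, with $C$ independent of $\kappa$. In both cases the divergence between the records is at most $C\kappa^2$. Fix $\kappa$ so that their total variation distance is less than $1/2-\delta$.

Under $h$ we always have $\mu_{\min}\ge\varepsilon$. Under $g$ we have $P(\mu_{\min}>\varepsilon/4)<1/2-\delta$, provided that $\nu^{-1/\beta}\le c_2r_n$ for a small constant $c_2$. Suppose an estimator had half-width $\varepsilon/4$. The test $\hat\mu>\varepsilon/2$ would then have error probabilities summing to less than $1/2+\delta$, contradicting the total variation bound. So $e(n,\nu)\ge cr_n$ whenever $\nu^{-1/\beta}\le c_2r_n$.

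If runs reveal exact costs, the divergence is at most $n\,\mathrm{KL}(h,g)$. For $\beta>2$ this is again at most $C\kappa^2$, and the same conclusion follows.

**(c) The bound $\nu^{-1/\beta}$.** Let $\beta\ge2$ and $\nu_n\le\nu<\infty$, and use population $g$. Write $P_{i,x}$ for probability given $\mu_i=x$. Put $u=3\nu^{-1/\beta}$. Take $M=0$ if $\beta>2$, and $M=\lfloor n^{1/4}\rfloor$ if $\beta=2$. For $0\le x\le3\nu_n^{-1/\beta}$,
$$P_{i,x}(\tau_i>M)\le C\,\frac{\nu_n}{n}\,E\tau_i. \tag{11}$$
For $\beta=2$ this follows from Lemma 4. For $\beta>2$ it holds because the event $\tau_i>0$ is independent of $\mu_i$.

On $\{\tau_i\le M\}$ the record involves only the first $M$ outputs of system $i$. Hence, for $x\le u$ and any half-width $\varepsilon'$,
$$P_{i,x}(|\hat\mu-x|\le\varepsilon')\le P_{i,0}(|\hat\mu-x|\le\varepsilon')+u\sqrt M+C\,\frac{\nu_n}{n}\,E\tau_i.$$
Integrate against $g$ on $[0,u]$, where $g\le\beta u^{\beta-1}$, and sum over $i$. Since $P(\mu_{\min}>u)\le e^{-9}$, we obtain
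$$P(|\hat\mu-\mu_{\min}|\le\varepsilon')\le e^{-9}+C\varepsilon'\nu^{1/\beta}+Cu\sqrt M+C\nu_n/\nu .$$
Here $u\sqrt M\to0$. The right side is below $1/2$ if $\nu/\nu_n$ is large and $\varepsilon'=c\nu^{-1/\beta}$ with $c$ small. Thus $e(n,\nu)\ge c\nu^{-1/\beta}$ for $\nu\ge C\nu_n$. When $\nu^{-1/\beta}>c_2r_n$ this also gives $e(n,\nu)\ge cr_n$. Together with (b), it completes Theorem 1.

**(d) Selection.** Let $\beta\ge2$, and take $M$ as in (c). Append $M+1$ runs of the named system, which keeps the total below $2n$. Inequality (11) is equally valid for $\nu=\infty$. For $\varepsilon'\le\nu_n^{-1/\beta}$, the named system has gap at most $\varepsilon'$ with probability at most
$$\sum_i\int_0^{\varepsilon'}P_{i,x}(\tau_i>M)g(x)\,dx\le C\nu_n(\varepsilon')^\beta .$$
Hence $e_{\rm sel}(n)\ge c\nu_n^{-1/\beta}$.

**(e) Nonadaptive algorithms.** Condition on the run lengths and apply Lemma 5 with $M=\tau_i$. The divergence between the records is at most $n\varepsilon^2t^\beta/2$. For $t=n^{-1/(\beta+2+2\rho)}$ this equals $\kappa^2/2$. The testing argument in (b) gives $e_{\rm non}(n)\ge ct^{1+\rho}$. ∎

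## 6 SMOOTH COST FUNCTIONS

Now let $\mu_i=f(\theta_i)$, where the $\theta_i$ are independent and uniform on a ball or cube $\Theta\subset\mathbb R^d$. Random points take the place of the grid used by Zheng and Calvin. Like their algorithm, ours does not use the values $\theta_i$. The lower bounds concern algorithms with this restriction. Methods that use the parameter values can attain the rate $n^{-1/2}$ under suitable assumptions (Mokkadem and Pelletier 2007).

**Corollary 1** Let $f$ belong to the Hölder class $C^s(\Theta)$, $s>2$. Suppose it has finitely many global minimizers, all interior and with positive definite Hessians. Then the population belongs to $\mathscr P(d/2,\,s/2-1,\,B)$ for some $B$. For $\nu=\infty$, the minimum of $f$ can be estimated at any fixed confidence level with error of order
$$n^{-1/2}\quad(d\le3),\qquad \sqrt{\frac{\log\log n}{n}}\quad(d=4),\qquad n^{-s/(2s+d-4)}\quad(d\ge5).$$
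On the unit ball, no algorithm that sees only outputs improves these orders uniformly over any $C^s$ neighborhood of $|\theta|^2$.

*Proof.* Put $\beta=d/2$ and $\rho=s/2-1$. At a minimizer $\theta^*$, let $\tilde f$ be the Taylor polynomial of degree $\lceil s\rceil-1$. On a small ball about $\theta^*$, both $f-\mu_*$ and $\tilde f-\mu_*$ are at least $c|\theta-\theta^*|^2$, and $|f-\tilde f|\le C|\theta-\theta^*|^s$. Let $V(t)$ be the volume of $\{\tilde f\le\mu_*+t\}$ in this ball. For small $t$, the corresponding volume for $f$ lies between $V(t-Ct^{1+\rho})$ and $V(t+Ct^{1+\rho})$.

By the Morse lemma, $V(t)=\int_{|y|^2\le t}\omega(y)\,dy$ for a smooth positive function $\omega$. Expand $\omega$ at 0. The odd terms integrate to zero, so
$$V(t)=\sum_{0\le k<\rho}a_kt^{\beta+k}+O(t^{\beta+\rho}),\qquad a_0>0.$$
Replacing $t$ by $t\pm Ct^{1+\rho}$ preserves this expansion. Summing over the minimizers gives (1), and Theorem 1 gives the rates.

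The populations in parts (a) and (b) of Section 5 come from $|\theta|^2$, its translates by constants, and $|\theta|^2+\varepsilon\chi(|\theta|^2/t)$ on the unit ball. The last perturbation has $C^s$ norm $O(\varepsilon t^{-s/2})=O(\kappa)$. This proves the final claim. ∎

For these populations the nonadaptive rate in Theorem 2 is $n^{-s/(2s+d)}$. When $d\ge5$, adaptive replication is thus worth exactly four dimensions, while the selection rate is $n^{-2/d}$ for every $s$.

For analytic functions the assumptions on the minimizers can be dropped. They may be degenerate, lie on the boundary, or form a continuum. In the next theorem and its proof, convergence and constants are not uniform in $f$.

**Theorem 3** Let $\Theta=[0,1]^d$ and $\nu=\infty$. For every $\eta>0$ there is a nonadaptive algorithm, depending only on $d$ and $\eta$, such that
$$n^{1/2-\eta}\,\big(\hat\mu-\min f\big)\xrightarrow{P}0$$
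for every $f$ that is real-analytic on a neighborhood of $\Theta$ and all output laws with variance at most 1.

*Proof.* We use the following consequence of resolution of singularities (Arnold, Gusein-Zade, and Varchenko 1988; for compact semianalytic domains, Lin 2017). There are an integer $m_0\ge1$ and polynomials $P_\alpha$ of degree less than $d$ such that, for every $R$, as $\lambda\to\infty$,
$$G(\lambda)=\int_\Theta e^{-\lambda(f-\mu_*)}\,d\theta=\sum_{\alpha\in m_0^{-1}\mathbb Z,\ 0\le\alpha\le R}\lambda^{-\alpha}P_\alpha(\log\lambda)+O(\lambda^{-R}). \tag{12}$$
Since $f$ is Lipschitz, $F(\mu_*+t)\ge ct^d$ for small $t$, and $G(\lambda)\ge c\lambda^{-d}$. So (12) has a leading exponent $\beta\in[0,d]$, and for some $a>0$ and $k<d$,
$$G(\lambda)=a\lambda^{-\beta}(\log\lambda)^k\big(1+O(1/\log\lambda)\big). \tag{13}$$

Put
$$\gamma=\frac{\min(\eta,1)}{20d},\quad\lambda=n^\gamma,\quad R=\lceil1/\gamma\rceil,\quad N=\lceil n^{1-3\gamma}\rceil,\quad A=\log\log n.$$
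For $b\in\frac14\mathbb Z\cap[-1,d]$ and an integer $m\ge1$, define
$$p_{b,m}(y)=\prod_{\alpha\in m^{-1}\mathbb Z\cap[b,R]}(y-2^{-\alpha})^d=\sum_{l=0}^qp_ly^l,$$
where $q$ is the largest degree over $b$. Take $m$ to be the largest factorial such that, for every $b$,
$$\sum_{l=0}^q8^l(1+|p_l|)\le A,\qquad p_{b,m}(2^{1/4-b})\ge1/A. \tag{14}$$
Each fixed $m$ satisfies (14) for large $n$. Thus $m\to\infty$, and eventually $m_0$ divides $m$.

Run $\lfloor n^{1/3}\rfloor$ systems $\lfloor n^{2/3}/2\rfloor$ times each, and let $z$ be the lowest sample mean. The largest sampling error is $O_P(n^{-1/6})$, and the smallest gap is $O_P(n^{-1/(3d)})$. So the interval $\mathcal I=[z-\lambda^{-2},z+\lambda^{-2}]$ contains $\mu_*$ with probability tending to 1.

For $0\le l\le q$, let $\hat L_l$ be the average of $W(2^l\lambda)$ over $N$ new systems. This takes at most $AN\lambda^2=o(n)$ runs on average. We return 0 on the event, of vanishing probability, that the drawn run lengths exceed the budget. By (4), the variable $\hat G_l=e^{2^l\lambda\mu_*}\hat L_l$ satisfies
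$$E\big(\hat G_l-G(2^l\lambda)\big)^2\le C/N. \tag{15}$$
Moreover, $N^{-1/2}/G(\lambda)=O(n^{-1/4})$. By (13), $\hat\beta=-\log(e^{\lambda z}\hat L_0)/\log\lambda$ converges to $\beta$ in probability.

Choose the admissible $b$ nearest to $\hat\beta-1/2$, and let $p=p_{b,m}$. With probability tending to 1, $\beta-3/4\le b\le\beta-1/4$. On that event $p(2^{1-\beta})\ge1/A$ by (14), since $p$ increases beyond its largest root. Let $\hat\mu$ minimize $|\psi|$ over $\mathcal I$, where
$$\psi(y)=\sum_{l=0}^qp_l\,e^{2^l\lambda y}\,\hat L_l .$$

For every exponent $\alpha\in[\beta,R]$ in (12), the number $2^{-\alpha}$ is a root of $p$ of multiplicity $d$. These terms therefore cancel in $\sum_lp_lG(2^l\lambda)$. By (14), (15) and $\lambda^{-R}\le1/n$,
$$\psi(\mu_*)=O_P(AN^{-1/2}).$$

By (13), $G(2^l\lambda)/G(\lambda)=2^{-l\beta}+O((l+1)/\log n)$ for $l\le q$. If $\mu_*\in\mathcal I$, then $e^{2^l\lambda(y-\mu_*)}=1+O(2^l/\lambda)$ for $y\in\mathcal I$. Using (14) and (15) again, we get, uniformly on $\mathcal I$,
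$$\frac{\psi'(y)}{\lambda G(\lambda)}=p(2^{1-\beta})+O_P(A/\log n).$$
This is at least $1/(2A)$ with probability tending to 1. Since $|\psi(\hat\mu)-\psi(\mu_*)|\le2|\psi(\mu_*)|$, the mean value theorem gives
$$|\hat\mu-\mu_*|=O_P\big(A^2N^{-1/2}\lambda^{d-1}\big)=O_P\big(A^2n^{-1/2+(d+1/2)\gamma}\big).$$
Finally, $(d+1/2)\gamma<\eta$. ∎

## 7 CONCLUSIONS

For systems drawn from a population satisfying (1), with bounded costs and variances, we have found the minimax order of the error for all $\nu$ outside a window of constant ratio around $\nu_n$. When $\beta\ge2$ the error is not monotone in the number of systems, and for very large $\nu$ the minimum cost can be estimated more accurately than any system can be found to attain it. When $\beta>2$ and $\nu=\infty$, simulation noise affects only the constant.

We have not determined the constants or the exact position of the jump near $\nu_n$. The algorithm of Section 3 also needs the parameters of the class. The minimax cost of not knowing them remains open.
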